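# Optimal bias for simplicial approximation

Claude

*Autonomous unpublished manuscript*

**Keywords:** computational geometry, simplicial complexes, Rips complexes, approximation theory, model selection, lower bounds

**Abstract.** Caillerie and Michel select a simplicial complex by penalized least squares, and ask how its bias decreases as its scale grows. This article studies the fastest possible decrease in fixed ambient dimension, when the $p$ vertices are freely placed and simplices may cross. For a regular $C^3$ curve that is not straight, the least root mean square distance to a graph of length at most $M$ has exact order $1/(p^2\ln M)$, for $M$ between a constant and $p$. The same order holds for Rips graphs of scale $M/p$. For $k$-dimensional Lipschitz sheets in any codimension, we determine the worst-case error at all scales between $p^{-1/k}$ and $1$, up to a factor $(\ln p)^4$. Finally, on suitable collections of graphs approximating a smooth curve, a penalty equal to a fixed multiple of $\sigma^2\ln(\text{length})$ loses a factor of exact order $(\ln p)^{2/3}$ against the oracle at the worst noise level $\sigma\le1$.

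## 1 Introduction

A common way to describe a point cloud is to choose landmarks and build a simplicial complex on them. When the points are noisy observations of a geometric object, projecting them on the complex estimates their true positions. Caillerie and Michel [3] treat the choice of the complex as a model selection problem. They bound the risk of a penalized least squares estimator by two terms. The first is the bias, that is, the mean squared distance from the object to the complex. The second is a penalty, which for graphs is proportional to the logarithm of the length.

The bias is left unevaluated in [3]. The authors observe that Rips graphs and α-shape graphs behave differently in experiments, and they call for an approximation theory describing the bias as a function of the scale. The logarithmic penalty gives this question an unusual form. Multiplying the number of simplices by a large factor costs little, so one should ask what can be achieved with a given number of *landmarks* when simplices are almost free.

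Classical approximation theory concerns polygons and triangulations. It gives an error of order $p^{-2}$ for a curve and $p^{-2/k}$ for a $k$-dimensional manifold; see [5, 9], and [7] for sharp interpolation bounds. These results do not describe complexes in which each vertex belongs to many simplices. The union of the simplices of a Rips complex has been studied for reconstruction purposes [4, 8]. Closer to our question, Blum, Har-Peled and Raichel [2] approximate a set by sparse convex combinations of a few of its points, but the number of terms grows with the accuracy. Here this number is fixed by the dimension of the complex. To our knowledge, the optimal rates in this setting were not known.

Our first result settles the case of regular $C^3$ curves that are not straight. With $p$ landmarks, the best graph has root mean square error of order $1/(p^2\ln p)$. It thus beats every polygon by an unbounded factor, and the attainable gain is exactly the logarithm of the allowed length, up to length $p$. The quantity that measures complexity in [3] therefore also governs the optimal bias. As a consequence, the risk bound of [3] cannot be turned into an oracle inequality with a constant factor, even for data sampled from a circle.

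Our second result concerns Lipschitz sheets of dimension $k$ in $\mathbb R^D$. At scale $\alpha\in[p^{-1/k},1]$, the worst-case error is, up to logarithms,
$$\alpha\,(p\alpha^k)^{-\nu},\qquad \nu=\frac{k}{D-k}+\frac1{\min(k,D-k)} .$$
The construction also improves the classical rate $p^{-2/k}$ by a power of $p$ for every $C^3$ patch of dimension $k\ge2$, whatever the ambient dimension.

Section 2 fixes the model and the complexes. Section 3 gives the constructions and the approximation theorems, and Section 4 applies them to the logarithmic penalty. A discussion follows. The lower bounds are proved in the appendices.

## 2 Statistical model and simplicial complexes

### 2.1 The model

Let $\mu$ be a probability measure on a compact set $G\subset\mathbb R^D$. As in [3], we observe
$$X_i=x_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $x_i$ have law $\mu$, the $\xi_i$ are standard Gaussian vectors, and all these variables are independent. We use the Euclidean norm, since the normalization in [3] only changes constants.

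For a compact set $C$, let $\pi_C$ be a measurable nearest point map. The sum of squares, the loss and the risk are
$$SS(C)=\frac1n\sum_i|X_i-\pi_C(X_i)|^2,\qquad L(C)=\frac1n\sum_i|x_i-\pi_C(X_i)|^2,\qquad R(C)=\mathbb E\,L(C).$$
The bias in the integrated risk bound (15) of [3] is the square of
$$\operatorname{err}(C)=\Big(\int\operatorname{dist}(x,C)^2\,d\mu(x)\Big)^{1/2}.$$
Since $|x_i-\pi_C(X_i)|\le\operatorname{dist}(x_i,C)+2\sigma|\xi_i|$, we have
$$\operatorname{err}(C)^2\le R(C)\le2\operatorname{err}(C)^2+8D\sigma^2. \tag{1}$$
Lower bounds on the bias are thus lower bounds on the risk itself.

### 2.2 Simplicial complexes

A *$k$-complex* is a finite abstract simplicial complex of dimension at most $k$ whose vertices are placed in $\mathbb R^D$. Distances are measured to the union of the convex hulls of its simplices. Its *scale* is the length of its longest edge. A *graph* is a 1-complex, and its *length* $\ell(C)$ is the sum of the lengths of its edges.

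The largest $k$-complex of scale at most $\alpha$ on given landmarks is the $k$-skeleton of the Rips complex. It contains the $k$-skeleta of the Čech complex and of the α-complex of radius $\alpha/2$, so our lower bounds apply to all these families. Simplices may cross, as in the Rips complexes of [3]. When $D\ge2k+1$, an arbitrarily small perturbation of the vertices removes the crossings.

The letters $c$ and $K$ denote positive constants that may change from line to line. For curves they depend only on the curve, and in Section 4 also on the penalty constant. For Lipschitz sheets they depend only on $D$.

## 3 Approximation by simplicial complexes

### 3.1 Smooth curves

We work under the following hypothesis, which the Lissajous curve of [3] satisfies after rescaling its parameter.

**(H)** The map $\gamma:[0,1]\to\mathbb R^D$ is of class $C^3$, $\gamma'$ never vanishes, and $G=\gamma([0,1])$ is not contained in a line. The measure $\mu$ is the image of Lebesgue measure under $\gamma$.

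We begin with the construction. The landmarks are pushed slightly outside the curve, so that chords of many different lengths have a chance to pass near a given point. These chances add up to a harmonic sum.

**Proposition 1.** *Assume (H). For every large enough integer $q$ and every integer $m$ with $2\le m\le q^{1/5}$, there is a graph $C$ with at most $4q$ vertices such that*
$$\operatorname{err}(C)\le\frac{K}{q^2\ln m}.$$
*It has between $cm^2q$ and $Km^2q$ edges, each of length between $c/q$ and $Km^2/q$. In particular $cm^2\le\ell(C)\le Km^4$.*

*Proof.* Extend $\gamma$ to a regular $C^3$ curve on a neighbourhood of $[0,1]$. Put $h=1/q$ and
$$z(s)=\gamma(sh)-\tfrac12m^2h^2\gamma''(sh).$$
For integers $0\le j\le q+m^2$, draw independent points $t_j$ uniformly in $[j,j+1)$. The vertices are the $z(t_j)$ and the $z(i)$ for integers $-m\le i\le q$. Join $z(i)$ to $z(t_j)$ when $2\le t_j-i\le2m^2$.

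Each $z(i)$ has at most $2m^2$ neighbours, and at least $m^2-1$ if $i\ge0$. On $[i,t_j]$ we have $z'(s)=h(\gamma'(ih)+O(m^2h))$, and $m^2h\le q^{-3/5}$. Hence the corresponding edge has length of order $h(t_j-i)$. This gives all the assertions except the error bound.

Let $u\in[0,q]$, and let $a,b>0$ satisfy $a+b\le2m^2$ and $ab\le2m^2$. Taylor's formula gives
$$\frac{b\,z(u-a)+a\,z(u+b)}{a+b}=\gamma(uh)+\frac{h^2}{2}(ab-m^2)\,\gamma''(uh)+O(m^4h^3). \tag{2}$$
We therefore look for an edge with $ab$ close to $m^2$.

For $1\le i\le m-1$, put $a_i=u-\lfloor u\rfloor+i\in[i,i+1)$. Then $u-a_i$ is an integer in $[-m,q]$. The targets $u+m^2/a_i$ lie in distinct intervals $[j,j+1)$, because consecutive targets differ by $m^2/(a_ia_{i+1})>1$. Let $u+b_i$ be the random point $t_j$ in the interval of the $i$th target. The $b_i$ are independent, and $|b_i-m^2/a_i|<1$. It follows that $b_i>0$, $2\le a_i+b_i\le2m^2$ and $a_ib_i\le2m^2$. Thus $z(u-a_i)$ and $z(u+b_i)$ are joined, and (2) applies.

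For $w>0$, the event $|a_ib_i-m^2|\le w$ has probability at least $\min(1,w/a_i)$. So $W=\min_i|a_ib_i-m^2|$ satisfies
$$\mathbb P(W>w)\le\exp\Big(-w\sum_{i=1}^{m-1}\frac1{i+1}\Big)\le\exp\Big(-\frac w2\ln m\Big).$$
Hence $\mathbb EW^2\le8/(\ln m)^2$. Since $m^4h\le1/m$, (2) yields
$$\mathbb E\operatorname{dist}(\gamma(uh),C)^2\le Kh^4/(\ln m)^2 .$$
Integrating in $u$ shows that some choice of the $t_j$ gives the required graph. ∎

No other placement of the vertices and no other choice of edges improves this order.

**Theorem 1.** *Assume (H). There is a constant $M_0\ge3$ such that the following holds whenever $M_0\le M\le p$. Consider three conditions on a graph:*

*(a) it has at most $Mp$ edges; (b) its length is at most $M$; (c) its scale is at most $M/p$.*

1. *Every graph $C$ with at most $p$ vertices that satisfies at least one of these conditions has*
$$\mu\Big\{x:\operatorname{dist}(x,C)\ge\frac{c}{p^2\ln M}\Big\}\ge c .$$
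2. *Some graph with at most $p$ vertices satisfies all three conditions and has*
$$\operatorname{err}(C)\le\frac{K}{p^2\ln M}.$$

The proof is in Appendix A. For $M=p$, condition (a) always holds, so the least error among all graphs with $p$ vertices has order $1/(p^2\ln p)$. For Rips graphs of scale $\alpha\in[M_0/p,1]$, the least error over all landmark sets has order $1/(p^2\ln(p\alpha))$.

In the plane, an α-shape graph on landmarks in general position has at most $3p$ edges. Its error is therefore at least $c/p^2$ at every scale. This quantifies the comparison suggested in [3]. Rips graphs can approximate better than planar α-shape graphs, but a gain by a large factor $t$ over the rate $p^{-2}$ requires $e^{ct}p$ edges.

Moving the landmarks off the curve is necessary in general. A graph with vertices on a circle lies inside their convex hull, so it approximates the circle no better than the inscribed polygon does.

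### 3.2 Objects of higher dimension

Let $1\le k<D$, $d=D-k$ and
$$\nu=\frac kd+\frac1{\min(k,d)}.$$
For a 1-Lipschitz map $f:[0,1]^k\to\mathbb R^d$, the *sheet* $G_f=\{(u,f(u))\}$ is equipped with the image $\mu$ of Lebesgue measure. The first step of the next proof follows the idea of multistage vector quantization [6].

**Proposition 2.** *Let $f$ be as above, with $f(0)=0$, and let $q\ge1$. There is a $k$-complex with at most $Kq$ vertices, lying in the ball $B(0,K)$, that contains for each $u\in[0,1]^k$ a point $(u,y)$ with $|y-f(u)|\le Kq^{-\nu}$.*

*Proof.* Let $0\le j\le k$. We first build a $j$-complex in a bounded part of $\mathbb R^j\times\mathbb R^d$, with at most $Kq$ vertices, that contains for each $(u,y)\in[-1,1]^{j+d}$ a point $(u,y')$ with
$$|y-y'|\le Kq^{-(j+1)/d}. \tag{3}$$
Choose $e_0,\dots,e_j\in\mathbb R^j$ and $\lambda>0$ so that every $u\in[-1,1]^j$ is a convex combination $\sum\lambda_ie_i$ with all $\lambda_i\ge\lambda$. Put $\eta=q^{-1/d}$ and
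$$A_i=\eta^{i+1}\mathbb Z^d\cap[-\eta^i/\lambda,\eta^i/\lambda]^d .$$
Each $A_i$ has at most $Kq$ points. Take all simplices with vertices $(e_i,a_i)$, $0\le i\le j$, where $a_i\in A_i$.

Start from $y_0=y$. If $|y_i|_\infty\le\eta^i$, rounding $y_i/\lambda_i$ towards zero gives $a_i\in A_i$ such that $y_{i+1}=y_i-\lambda_ia_i$ satisfies $|y_{i+1}|_\infty\le\eta^{i+1}$. Then $\sum\lambda_i(e_i,a_i)=(u,y-y_{j+1})$, which proves (3). By dilation, (3) holds for any box of fixed size.

If $d\le k$, then $\nu=(k+1)/d$, and we take $j=k$.

Suppose $d>k$. Apply (3) with $j=k-1$ in each of the $2k$ facets $\{u_i=\pm2\}$ of the box $[-2,2]^k\times[-4\sqrt k,4\sqrt k]^d$. Join every simplex so obtained to every point $(v,f(v))$, where $v$ ranges over a grid of $[0,1]^k$ with at most $Kq$ points and mesh at most $q^{-1/k}$.

Given $u$, choose a nearest grid point $v$; we may assume $v\ne u$. The ray from $(v,f(v))$ through $(u,f(u))$ has slope at most one, so it reaches one of these facets at a point $P$. Thus
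$$(u,f(u))=(1-t)(v,f(v))+tP,\qquad 0\le t\le\min(1,|u-v|).$$
Replace $P$ by its approximation from (3). This changes only the last $d$ coordinates, and it moves the combination by at most $Kq^{-1/k}q^{-k/d}=Kq^{-\nu}$. ∎

**Theorem 2.** *Let $p$ be large enough, let $p^{-1/k}\le\alpha\le1$, and put $\varepsilon=\alpha(p\alpha^k)^{-\nu}$.*

1. *For every sheet $G_f$, some $k$-complex with at most $p$ vertices and scale at most $\alpha$ passes within $K\varepsilon$ of every point of $G_f$.*
2. *There is a sheet $G_f$, depending on $p$ and $\alpha$, for which every $k$-complex with at most $p$ vertices and scale at most $\alpha$ has $\operatorname{err}(C)\ge c\,\varepsilon/(\ln p)^4$.*

The proof is in Appendix B. At scale one, the exponent is $D/(D-1)$ for Lipschitz curves and $k+1$ for hypersurfaces.

For the sphere $S^k\subset\mathbb R^{k+1}$ with its uniform measure and $k\ge2$, the least error over all $k$-complexes with $p$ vertices has exact order $p^{-(k+1)}$. The upper bound is (3). For the lower bound, each of the at most $p^{k+1}$ simplices lies in a hyperplane, whose $\delta$-neighbourhood has $\mu$-measure at most $K\delta$.

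For smooth objects, a polynomial gain over piecewise linear interpolation persists in every codimension.

**Corollary 1.** *Let $k\ge2$ and let $\gamma:[0,1]^k\to\mathbb R^D$ be of class $C^3$. Some $k$-complex with at most $p$ vertices passes within*
$$K_\gamma\,p^{-\frac2k-\frac{k-1}{k(4k+2)}}$$
*of every point of the image of $\gamma$.*

*Proof.* Let $f$ be a nonzero 1-Lipschitz multiple of $t\mapsto(t_it_j)_{i\le j}$. Its codimension is $k(k+1)/2$, so Proposition 2 applies with $\nu=(3k+1)/(k(k+1))$.

Cut $[0,1]^k$ into cubes of side $1/N$, where $N=\lceil q^\nu\rceil$. On the cube with lowest corner $v$, Taylor's formula reads
$$\gamma(v+t/N)=T_v(t,f(t))+O(N^{-3}),$$
where $T_v(t,y)$ is affine and $KN^{-2}$-Lipschitz in $y$. The images under the maps $T_v$ of the complex of Proposition 2 give an error at most $K(N^{-2}q^{-\nu}+N^{-3})\le Kq^{-3\nu}$. They use at most $Kq^{1+k\nu}$ vertices. The resulting exponent $3\nu/(1+k\nu)$ is the one stated. ∎

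## 4 The price of the logarithmic penalty

For graphs, the criterion of [3] has the following form, up to an additive constant. Given a finite collection $\mathcal A$ and $\beta>0$, it selects
$$\hat C\in\operatorname*{argmin}_{C\in\mathcal A}\big\{SS(C)+\beta\sigma^2\ln\ell(C)\big\}.$$
Caillerie and Michel point out that their bound does not compare $\hat C$ with the oracle risk $R^*=\min_{C\in\mathcal A}R(C)$. Theorem 1 makes this comparison possible.

**Theorem 3.** *Assume (H) and fix $\beta>0$. For large $p$ there are two graphs $C'$ and $C''$, each with at most $p$ vertices and length at least one, with the following property. Let $\mathcal A$ be any finite collection of graphs with at most $p$ vertices and length at least one that contains $C'$ and $C''$.*

1. *For all $n\ge1$ and $0<\sigma\le1$, we have $\mathbb EL(\hat C)\le K(\ln p)^{2/3}R^*$.*
2. *If $\sigma=1/(p^2\ln p)$ and $n\ge K\ln(2\#\mathcal A)$, then $\mathbb EL(\hat C)\ge c(\ln p)^{2/3}R^*$.*

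*Proof.* Put $\tau=1/(p^2\ln p)$ and $\Lambda=(\ln p)^{2/3}$, so that $p^{-4}\Lambda^{-2}=\Lambda\tau^2$. Apply Proposition 1 with $q=\lfloor p/4\rfloor$, taking $m=\lceil e^\Lambda\rceil$ for $C'$ and $m=\lfloor p^{1/6}\rfloor$ for $C''$. Then
$$\operatorname{err}(C')^2\le K\Lambda\tau^2,\qquad\ln\ell(C')\le K\Lambda,\qquad\operatorname{err}(C'')\le K\tau .$$

We first check that
$$c(\sigma^2+\tau^2)\le R^*\le K(\sigma^2+\tau^2). \tag{4}$$
The upper bound is (1) for $C''$. The bound $R^*\ge c\tau^2$ follows from (1) and Theorem 1 with $M=p$. For a small fixed $s>0$ and all $t\in[0,1/2]$, the points $\gamma(t)$ and $\gamma(t+s\sigma)$ are at distance between $c\sigma$ and $K\sigma$. The minimum of the two corresponding Gaussian densities has integral at least $c$. So the risks of any estimator at these two points add up to at least $c\sigma^2$. Integrating in $t$ gives $R^*\ge c\sigma^2$, and (4) follows.

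Next, $\mathbb E\,SS(C')\le2\operatorname{err}(C')^2+2D\sigma^2$. Comparing the criterion at $\hat C$ and at $C'$ gives
$$\mathbb E\big[SS(\hat C)+\beta\sigma^2\ln\ell(\hat C)\big]\le K\Lambda(\sigma^2+\tau^2). \tag{5}$$
Both terms on the left are nonnegative, and $L(\hat C)\le2SS(\hat C)+2\sigma^2n^{-1}\sum|\xi_i|^2$. Together with (4), this proves the first assertion.

Now let $\sigma=\tau$. By (5) and Markov's inequality, $\ell(\hat C)\le M:=e^{K\Lambda}$ with probability at least $3/4$. For large $p$ we have $M_0\le M\le p$. By Theorem 1, each $C\in\mathcal A$ of length at most $M$ is at distance at least $c/(p^2\Lambda)$ from a set of measure at least $c_1>0$.

By Hoeffding's inequality, all these sets contain at least $c_1n/2$ of the $x_i$, except on an event of probability at most $\#\mathcal A\,e^{-nc_1^2/2}\le1/4$. Hence, with probability at least $1/2$,
$$L(\hat C)\ge cp^{-4}\Lambda^{-2}=c\Lambda\tau^2 .$$
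We conclude by (4). ∎

The edges of $C'$ and $C''$ have length at least $c/p$. At the noise level of the second assertion, they satisfy Condition (11) of [3], which requires simplices to be large compared with the noise. For $D\ge3$, a small perturbation makes both graphs embedded without affecting the proof. The loss of the factor $(\ln p)^{2/3}$ thus occurs under the hypotheses of [3]. Enlarging the collection within the limits of Theorem 3 does not remove it.

## 5 Discussion

Theorems 1 and 2 limit what any choice of landmarks can achieve in the risk bound of [3]. The matching constructions depend on the object and on the scale. They control only the distance from the object to the complex, which is the distance entering the bias, and they are not designed to recover topology. Theorem 3 concerns a fixed constant $\beta$ and does not cover a constant calibrated by the slope heuristics.

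Three questions are left open. Can the rate $1/(p^2\ln p)$ be reached at every point of a smooth curve, rather than in mean square? Can the logarithmic gap in Theorem 2 be closed? What is the optimal exponent for smooth objects of dimension $k\ge2$ in high codimension, where Corollary 1 gives only a construction?

## Appendix A. Proof of Theorem 1

The second assertion follows from Proposition 1 with $q=\lfloor p/4\rfloor$ and $m=\lfloor M^{1/6}\rfloor$, provided $M_0$ is large. We prove the first.

**Reduction to the plane.** By (H), $\gamma'$ and $\gamma''$ are linearly independent at some interior point. Project orthogonally on the plane they span. In suitable coordinates, a short arc becomes
$$\{P_u=(u,f(u)):u\in I\},\qquad |I|\le1,\quad|f'|\le1,\quad f''\ge\kappa>0,$$
and $u$ is a regular parameter of this arc. Extend $f$ to a $C^2$ function on $\mathbb R$ with $f''\ge\kappa$. Projection does not increase distances, so we may assume that $C$ lies in this plane.

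Put $\delta=c_0/(p^2\ln M)$, with $c_0$ small. It suffices to show that the set of $u\in I$ with $\operatorname{dist}(P_u,C)\le\delta$ has measure at most $|I|/2$.

**Marks and good points.** For a vertex $z=(z_1,z_2)$, set
$$\psi_z(t)=f(t)+f'(t)(z_1-t)-z_2 .$$
This function vanishes when the tangent at $P_t$ passes through $z$. Since $\psi_z'(t)=f''(t)(z_1-t)$, it has at most two zeros. The *marks* of $z$ are these zeros and $z_1$. There are at most $3p$ marks, counted with multiplicity.

Let $A=72/|I|$. Call $u\in I$ *good* if $[u-r,u+r]$ contains at most $Apr$ marks for every $r>0$. The Hardy–Littlewood inequality [10, Theorem 7.4] states that, for a finite measure $\omega$ on $\mathbb R$, the set where $\sup_r\omega([u-r,u+r])/(2r)>t$ has measure at most $3\omega(\mathbb R)/t$. Hence the points that are not good have measure at most $18/A=|I|/4$.

A good point is at distance at least $1/(Ap)$ from every mark. We also have the following count.

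(∗) *For $0<r\le2$, at most $Kp^2r$ edges are such that both endpoints have a mark within $r$ of a common good point.*

Indeed, cut $I$ into at most $1+1/r$ intervals of length at most $r$. If one of them contains a good point, at most $2Apr$ marks lie within $r$ of that interval. It then accounts for at most $(2Apr)^2$ edges.

Say that an edge $e$ *covers* $u$ if $u$ is good and $\operatorname{dist}(P_u,e)\le\delta$. We may assume $\delta\le1/(2Ap)$. Then no vertex lies within $\delta$ of $P_u$ when $u$ is good. It remains to show that the covered points have measure at most $|I|/4$.

**At most $KMp$ edges cover some point.** Under (a) this is clear. Under (b), it holds because a covering edge has length at least $1/(Ap)-\delta\ge1/(2Ap)$. Under (c), both endpoints of an edge covering $u$ have abscissa within $2M/p$ of $u$, and (∗) applies.

**Transversal edges cover little.** If $e$ lies on a line of slope $\lambda$, put $\theta(e,u)=\min(1,|\lambda-f'(u)|)$. For a vertical edge, put $\theta(e,u)=1$. We claim that, for $0<\theta\le1$,
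$$\big|\{u:\ e\text{ covers }u,\ \theta(e,u)\ge\theta\}\big|\le12\delta/\theta. \tag{6}$$
This is clear for a vertical edge. Otherwise, let $g$ be $f$ minus the affine function defining the line. On the set in (6),
$$|g(u)|\le\delta\sqrt{1+\lambda^2},\qquad|g'(u)|\ge\tfrac\theta3\sqrt{1+\lambda^2}.$$
The second inequality follows from $|g'(u)|\ge\theta$ if $|\lambda|\le2$, and from $|g'(u)|\ge|\lambda|-1$ otherwise. As $g'$ is increasing, the set lies in two intervals of length at most $6\delta/\theta$.

**Nearly tangent edges are few.** Let $A'=\max(3,8/\kappa)$ and $\sqrt\delta\le\theta<1$. Suppose that $e$ covers $u$ and $\theta(e,u)\le\theta$. We claim that each endpoint $z$ of $e$ has a mark within $A'\theta$ of $u$.

Put $\Delta=|z_1-u|$. We may assume $\Delta>A'\theta$. Here $|\lambda|\le2$, so $|g(u)|\le3\theta^2$ and
$$|\psi_z(u)|=|g(u)+g'(u)(z_1-u)|\le3\theta^2+\theta\Delta\le2\theta\Delta .$$
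For $|t-u|\le A'\theta/2$, the derivative $\psi_z'(t)$ has constant sign and modulus at least $\kappa\Delta/2$. Thus $\psi_z$ varies by at least $\kappa A'\theta\Delta/4\ge2\theta\Delta$ on each side of $u$. It has a zero in this interval, which proves the claim.

**Summation over the angles.** Put $\theta_j=2^j/(2AA'p)$ for $0\le j\le J=\lfloor\log_2M\rfloor$. Then $A'\theta_J<1$, and $\delta\le\theta_0^2$ if $c_0$ is small.

- No point is covered with $\theta(e,u)\le\theta_0$, since it would have a mark within $1/(2Ap)$.
- For $1\le j\le J$, the last claim and (∗) show that at most $Kp^2\theta_j$ edges cover a point with $\theta_{j-1}<\theta(e,u)\le\theta_j$. By (6), these points have measure at most $Kp^2\delta$.
- By (6), the points covered with $\theta(e,u)>\theta_J$ have measure at most $KMp\,\delta/\theta_J\le Kp^2\delta$.

The total is at most $K(J+1)p^2\delta\le Kc_0$. This is less than $|I|/4$ when $c_0$ is small. ∎

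## Appendix B. Proof of Theorem 2

### B.1 Upper bound

Let $K_1$ be a large constant, $N=\lceil K_1/\alpha\rceil$ and $q=\lfloor p/(K_1N^k)\rfloor$. If $q\ge1$, cut $[0,1]^k$ into cubes of side $1/N$ and apply Proposition 2 above each cube, after translation and dilation. The resulting complex has at most $p$ vertices, scale at most $\alpha$, and error at most $Kq^{-\nu}/N\le K\varepsilon$ at every point.

If $q=0$, then $p\alpha^k\le K$. A grid of at most $p$ vertices on $G_f$ then gives the error $Kp^{-1/k}\le K\varepsilon$.

### B.2 Lower bound

We use a random sheet with two parts. The first prevents any simplex from staying close to a large portion of the sheet. The second has too many independent parameters to be followed by $p$ landmarks.

**The random sheet.** Note that $p^{-\nu}\le\varepsilon\le p^{-1/k}$. Let $\mathcal Z=p^{-\nu-1}\mathbb Z^D\cap[-4,4]^D$. It has at most $p^{K_2p}$ subsets of size at most $p$, for some constant $K_2\ge1$. Call a simplex *admissible* if it has at most $k+1$ vertices, all in $\mathcal Z$, and diameter at most $2\alpha$.

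Let $h=2^{-J}$ be the largest power of two with $h^{-k}\ge32K_2\,p\ln p$. Put $\delta=c_0\varepsilon/(\ln p)^4$, where $c_0\le1$ is chosen below. For large $p$ we have $\delta\le h\le\alpha$.

Cut $[0,1]^k$ into cubes $Q$ of side $h$, with centres $u_Q$. With $\phi(t)=\prod_i(1-|t_i|)_+$, define
$$f_0(u)=w\sum_{j=1}^J2^{-j}\sum_{v\in2^{-j}\mathbb Z^k}\phi\big(2^j(u-v)\big)\zeta_{j,v},$$
$$f(u)=f_0(u)+wh\sum_Q\phi\big(2(u-u_Q)/h\big)\zeta_Q .$$
The vectors $\zeta$ are independent and uniform in $[-1,1]^d$. Each of the $J+1$ levels is $Kw$-Lipschitz. We take $w=c/J$, so that $f_0$ and $f$ are always 1-Lipschitz and bounded by one, and $|f-f_0|\le h$. Write $F_0(u)=(u,f_0(u))$ and $F(u)=(u,f(u))$.

For a simplex $s$ of dimension at most $k$ and a ball $B$ of radius $\rho$ in $\mathbb R^D$, we have
$$\operatorname{vol}\{x\in B:\operatorname{dist}(x,s)\le r\}\le K\rho^kr^d. \tag{7}$$

**Step 1: choice of $f_0$.** Put
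$$S(s)=\{u\in[0,1]^k:\operatorname{dist}(F_0(u),s)\le(3+2\sqrt k)h\},\qquad V=h^{\min(k,d)}\alpha^{(k-d)_+}.$$
Note that $V\ge h^k$. We show that $f_0$ can be chosen so that every admissible simplex satisfies
$$\operatorname{vol}S(s)\le T:=K(\ln p)^{d+2}V. \tag{8}$$
The argument is a moment bound of the kind used for local times under local nondeterminism [1].

Fix $s$. The set $S(s)$ lies in a deterministic set $U\subset[0,1]^k$ of diameter at most $K\alpha$. Fix $u_1,\dots,u_i\in U$, condition on $f_0(u_1),\dots,f_0(u_i)$, and put $\rho(u)=\min_l|u-u_l|$. The points with $\rho(u)<2\sqrt k\,h$ have volume at most $KiV$. Every other point of $U$ lies in a set
$$U_j=\{u\in U:\ 2\sqrt k\,2^{-j}\le\rho(u)<4\sqrt k\,2^{-j}\},$$
where $1\le j\le J$ and $2^{-j}\le K\alpha$.

For $u\in U_j$, let $v$ be a nearest point of $2^{-j}\mathbb Z^k$. The function $\phi(2^j(\cdot-v))$ is at least $2^{-k}$ at $u$ and vanishes at all the $u_l$. Through the coefficient $\zeta_{j,v}$, the vector $f_0(u)$ therefore has conditional density at most $K(w2^{-j})^{-d}$. Moreover, $F_0(u)$ lies within $K2^{-j}$ of some $F_0(u_l)$. By Fubini's theorem and (7), the conditional expectation of $\operatorname{vol}(S(s)\cap U_j)$ is at most
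$$Ki\,(w2^{-j})^{-d}\,2^{-jk}h^d\le Ki\,w^{-d}V .$$

Summing over $j$, the conditional expectation of $\operatorname{vol}S(s)$ is at most $KiJw^{-d}V$. Integrating successively in $u_m,\dots,u_2$ gives
$$\mathbb E\big(\operatorname{vol}S(s)\big)^m=\int_{U^m}\mathbb P\big(u_1,\dots,u_m\in S(s)\big)\,du\le T_0^{m-1},\qquad T_0=KmJw^{-d}V.$$
Since $T_0\ge h^k\ge p^{-2}$, Markov's inequality gives $\mathbb P(\operatorname{vol}S(s)>eT_0)\le p^2e^{-m}$. There are at most $p^K$ admissible simplices. Taking $m$ equal to a large multiple of $\ln p$, rounded up, a union bound proves (8). We fix such an $f_0$.

**Step 2: few simplices approach a typical cube.** Fix $Z\subset\mathcal Z$ with at most $p$ points. Let $C_Z$ be the complex of admissible simplices with vertices in $Z$. Say that such a simplex $s$ is *close* to $Q$ if $Q\subset S(s)$. This property does not depend on the $\zeta_Q$. It holds whenever $\operatorname{dist}(F(u),s)\le2\delta$ for some $u\in Q$.

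The vertices of a simplex close to $Q$ project on $\mathbb R^k$ within $K_3\alpha$ of $u_Q$. Call $Q$ *light* if at most $K_4p\alpha^k$ points of $Z$ project within $(K_3+2)\alpha$ of $u_Q$. Each point is counted for at most $K(\alpha/h)^k$ cubes. So at least three quarters of the cubes are light if $K_4$ is large.

A vertex of a simplex close to a light cube has at most $K_4p\alpha^k$ points of $Z$ within distance $2\alpha$. Hence at most $Kp(p\alpha^k)^k$ simplices are close to some light cube. By (8), each is close to at most $Th^{-k}$ cubes. By averaging, there is a family $\mathcal Q$ of at least $h^{-k}/2$ cubes, each having at most
$$\bar N=Kp(p\alpha^k)^kT$$
close simplices.

**Step 3: choice of $f$.** For $Q\in\mathcal Q$, let $Q'$ be the concentric cube of side $h/2$. Let $Y_Q$ be the proportion of $u\in Q'$ with $\operatorname{dist}(F(u),C_Z)\le2\delta$. It depends only on $\zeta_Q$, so the $Y_Q$ are independent.

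If $u$ is uniform in $Q'$, then $F(u)$ has density at most $Kh^{-k}(wh)^{-d}$ and lies in a fixed ball of radius $Kh$. By (7),
$$\mathbb EY_Q\le K\bar N\Big(\frac{\delta}{wh}\Big)^d\le Kc_0^d(\ln p)^{2-2d}\,\Big[p(p\alpha^k)^k\,Vh^{-d}\varepsilon^d\Big].$$
If $d\le k$, the bracket equals one. If $d>k$, it equals $(ph^k)^{1-d/k}\le K(\ln p)^{d-1}$. In both cases $\mathbb EY_Q\le Kc_0^d\le1/8$ for small $c_0$. Hence $\mathbb P(Y_Q>1/2)\le1/4$.

By Hoeffding's inequality, the probability that at least half of the cubes of $\mathcal Q$ have $Y_Q>1/2$ is at most
$$e^{-\#\mathcal Q/8}\le e^{-h^{-k}/16}\le p^{-2K_2p}.$$
A union bound over $Z$ gives a single $f$ such that, for every $Z\subset\mathcal Z$ with at most $p$ points,
$$\operatorname{vol}\{u:\operatorname{dist}(F(u),C_Z)>2\delta\}\ge2^{-k-3}. \tag{9}$$

**Step 4: arbitrary landmarks.** Let $C$ have at most $p$ vertices and scale at most $\alpha$. The simplices that come within $\delta$ of $G_f$ have their vertices in $[-3,3]^D$. Round these vertices to $\mathcal Z$, obtaining a set $Z$. For large $p$, each vertex moves by at most $\delta/2$, so the rounded simplices are admissible. Thus $\operatorname{dist}(F(u),C)\le\delta$ implies $\operatorname{dist}(F(u),C_Z)\le2\delta$. By (9), $\operatorname{err}(C)^2\ge2^{-k-3}\delta^2$. ∎

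## References

[1] S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.

[2] A. Blum, S. Har-Peled and B. Raichel. Sparse approximation via generating point sets. *Proc. SODA*, 2016. arXiv:1507.02574.

[3] C. Caillerie and B. Michel. Model selection for simplicial approximation. INRIA Research Report 6981; *Found. Comput. Math.* 11, 2011. Equation numbers refer to the report.

[4] E. W. Chambers, V. de Silva, J. Erickson and R. Ghrist. Rips complexes of planar point sets. arXiv:0712.0395.

[5] K. L. Clarkson. Building triangulations using ε-nets. *Proc. STOC*, 2006.

[6] B.-H. Juang and A. H. Gray. Multiple stage vector quantization for speech coding. *Proc. ICASSP*, 1982.

[7] M. Khoury and J. R. Shewchuk. Approximation bounds for interpolation and normals on triangulated surfaces and manifolds. arXiv:1911.03424.

[8] R. Komendarczyk, S. Majhi and A. Mitra. Vietoris–Rips shadow for Euclidean graph reconstruction. arXiv:2506.01603.

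[9] D. E. McClure and R. A. Vitale. Polygonal approximation of plane convex bodies. *J. Math. Anal. Appl.* 51, 1975.

[10] W. Rudin. *Real and Complex Analysis*, third edition. McGraw-Hill, 1987.
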